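\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf
Sharp Bounds on the Order of State Differences in Lyapunov--Krasovskii Functionals for Finely Sampled Systems with Long Time-Varying Delay
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Recent stability criteria for discrete-time systems with time-varying delay add second-order state differences to the Lyapunov--Krasovskii functional (LKF). This letter determines how far that idea can be taken for long delays and fine sampling. A linear plant is discretized by Euler's method with step $\ep$. The delay varies arbitrarily in an interval of width $w\ge1$, and $\ep w$ is below a plant-dependent constant. The LKF is any quadratic form made of weighted sums of differences up to order $m$ and an augmented part whose rank is bounded independently of the lower delay bound. Almost every strongly delay-independent stable plant is shown to have an integer index $p$. If $p\le1$, first-order differences certify all long delays. If $p\ge2$, the least order that does so is $\Theta(\ep^{-1}(\ep w)^{1/(p-1)})$, which is at least proportional to $w$. The lower bound holds whichever summation inequality is used. Examples realize every index $p\ge2$, show that order two can be exactly what is needed for a fixed $w$, and exhibit a destabilizing delay inside three intervals recently reported as stable.
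\end{abstract}

\begin{keywords}
Discrete-time systems, Higher-order differences, Lower bounds, Lyapunov--Krasovskii functional, Time-varying delay
\end{keywords}

\section{Introduction}

Digital control loops often contain a delay that is long compared with the sampling period and that changes from one sample to the next. Their stability is usually tested by choosing a Lyapunov--Krasovskii functional (LKF) and reducing the negativity of its forward difference to linear matrix inequalities (LMIs).

Such tests are improved by sharpening the summation inequality or by enlarging the functional. Auxiliary-function inequalities~\cite{nam} and matrix separation~\cite{zhang} sharpen the bounds on sums of the state and its first difference. Echakroune, Tissir and Hmamed~\cite{eth} put the second difference into the LKF, and Echakroune, Tissir and Belamfedel Alaoui~\cite{src} extended matrix separation to it. Second derivatives had been used earlier in continuous time~\cite{ariba}. Differences of the third and higher orders are the obvious next step, so one would like to know what each order can achieve.

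Two lines of work bear on this question. The first describes large classes of functionals. General quadratic LKFs correspond to switched quadratic Lyapunov functions~\cite{hetel}. For constant delays, some LMI hierarchies eventually become necessary~\cite{bliman,bajodek}. For general switched systems, no uniform bound on the complexity of a Lyapunov function exists~\cite{ahmadi}. The second line reads LKF tests as scaled small-gain tests~\cite{zkt}. Constant scalings do not capture strong delay-independent stability~\cite{chen}; see~\cite{humpherys} for a recent exact description of what they do capture. Fast time variation is also known to restrict the admissible scalings, because it moves energy between frequencies~\cite{shamma,poolla}. We use this mechanism below. We know of no earlier lower bound on the order of the differences in an LKF.

This letter makes the following contributions. The first two concern Euler discretizations with a small step $\ep$, a Hurwitz state matrix, an invertible delay matrix, and a delay in $[d_l,d_l+w]$.
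\begin{enumerate}
\item[(i)] Theorem~\ref{th1} shows that, for a plant of index $p\ge2$ and $\ep w\le1$, no quadratic LKF of order $m\le c\,\ep^{-1}(\ep w)^{1/(p-1)}$ exists once $d_l$ exceeds an explicit multiple of the rank of the augmented part. This covers the functional of~\cite{src} and its extensions to any order in that range, with any summation inequality.
\item[(ii)] Theorem~\ref{th2} matches this bound up to a constant when $\ep w$ is small. Hence, for almost every strongly delay-independent stable plant, long delays either need only first differences or need an order at least proportional to $w$.
\item[(iii)] Rings of resonators realize every index $p\ge2$. For each fixed $w$, one of them needs exactly order two when $\ep$ is small. A sawtooth delay shows that three entries of \cite[Table~I]{src} cannot be attained by any valid criterion.
\end{enumerate}
The theorems do not say whether higher differences can enlarge a finite delay bound of a particular benchmark.

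\textbf{Notation.}
We write $\ii=\sqrt{-1}$, $M^*$ for the conjugate transpose, $\rho(M)$ for the spectral radius, and $|v|_M^2=v^*Mv$. The set $\cP_k$ consists of the $n\times n$ Hermitian matrix polynomials of degree at most $k$ in a real variable. For a sequence $x$, $\zeta(\kappa)=x(\kappa+1)-x(\kappa)$ and $(T_sx)(\kappa)=x(\kappa+s)$. Intervals of time contain only integers. The letters $c$ and $C$ denote positive constants that depend only on the plant and on $p$, and $C$ may change from line to line.

\section{Preliminaries and problem formulation}

Consider the system
\begin{equation}\label{sys}
x(\kappa+1)=(I+\ep A)x(\kappa)+\ep A_d\,x(\kappa-d(\kappa)),
\end{equation}
where $x(\kappa)\in\mathbb{R}^n$ and the integer delay is arbitrary subject to
\begin{equation}\label{del}
1\le d_l\le d(\kappa)\le d_u=d_l+w .
\end{equation}
The pair $(A,A_d)$ is called the \emph{plant}. Unless stated otherwise, $A$ is Hurwitz and $A_d$ is invertible. Put
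\[
H(s)=A_d^{-1}(sI-A),\qquad G(s)=H(s)^{-1},
\]
and let $H_\ep(\theta)$ and $G_\ep(\theta)$ be their values at $s=(e^{\ii\theta}-1)/\ep$. The plant is \emph{strongly delay-independent stable} if $\rho(G(\ii\omega))<1$ for all real $\omega$.

Let $z(\kappa)=\col\{x(\kappa),\dots,x(\kappa-d_u)\}$. The class $\cL(m,N)$ consists of the functionals
\begin{align*}
V(\kappa)&=z^\top(\kappa)P(d(\kappa))z(\kappa),\\
P(d)&=W(d)+U(d)\succ0,
\end{align*}
where $W(d)$ and $U(d)$ are real symmetric, the $n\times n$ blocks $W_{jk}(d)$ vanish for $|j-k|>m$, and $\mathrm{rank}\,U(d)\le N$. We call $V$ a \emph{certificate} if $\Delta V(\kappa)<0$ whenever $z(\kappa)\ne0$, for all initial histories and all delays~\eqref{del}.

Single and multiple sums of quadratic forms in $x,\Delta x,\dots,\Delta^mx$ belong to $W$, with weights that may depend arbitrarily on the position and on the current delay. Quadratic forms in augmented vectors of total dimension $N$ belong to $U$. In particular, the functional of~\cite{src} lies in $\cL(2,14n)$. Summation inequalities and zero equations only serve to prove $\Delta V<0$, so they cannot succeed when the class contains no certificate.

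The objective is to determine $m^\star(\ep,w)$, the least $m\ge1$ for which some $N$, independent of $d_l$, makes $\cL(m,N)$ contain a certificate for all sufficiently large $d_l$.

The answer involves two conditions on polynomial scalings. In both, $H=H(\ii\omega)$ and the inequalities are required for all real $\omega$.
\begin{itemize}
\item[] $(\mathrm S_q)$: some $Q\in\cP_{2q}$ satisfies $0\prec Q\prec H^*QH$.
\item[] $(\bar{\mathrm S}_q)$: some nonzero $Q\in\cP_{2q}$ satisfies $0\preceq Q\preceq H^*QH$.
\end{itemize}
The plant has \emph{index} $p$ if $(\mathrm S_p)$ holds and, when $p\ge1$, $(\bar{\mathrm S}_{p-1})$ fails.

The first lemma collects the standard results that we use.

\begin{lemma}[\cite{rr,rantzer}]\label{std}
(a) If $Q\in\cP_{2q}$, $Q\succeq0$ and $\det Q\not\equiv0$, then $Q(\omega)=F(\ii\omega)^*F(\ii\omega)$ for a square polynomial $F$ of degree at most $q$ that is invertible for $\mathrm{Re}\,s>0$.

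(b) A trigonometric polynomial $Q(\theta)\succ0$ of degree at most $m$ with real matrix coefficients equals $F(e^{\ii\theta})^*F(e^{\ii\theta})$, where $F(z)=\sum_{l=0}^mF_lz^{-l}$ is real and invertible for $1\le|z|\le\infty$.

(c) Let $\xi^+=M_1\xi+M_2u$ be real with $M_1$ Schur, and let $\psi(\xi,u)$ be a real quadratic form, extended to complex vectors as a Hermitian form. If $\psi((e^{\ii\theta}I-M_1)^{-1}M_2u,u)<0$ for all $\theta$ and $u\neq0$, then some real quadratic form $X$ makes $X(\xi^+)-X(\xi)+\psi(\xi,u)$ negative definite in $(\xi,u)$.
\end{lemma}

\begin{lemma}\label{generic}
Lebesgue-almost every strongly delay-independent stable plant has an index.
\end{lemma}
\begin{proof}
Since $G(\infty)=0$, compactness gives $J$ with $\|G(\ii\omega)^J\|<1$ for all $\omega$. As in~\cite{bliman}, take a sum of powers, $Q=\sum_{j<J}(H^j)^*H^j$. Then $H^*QH-Q=(H^J)^*H^J-I\succ0$, so $(\mathrm S_{J-1})$ holds. Let $p$ be minimal with $(\mathrm S_p)$. Suppose that $p\ge1$ and that some $Q$ satisfies $(\bar{\mathrm S}_{p-1})$. We show that the plant lies in a null set.

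If $\det Q\equiv0$, the kernel of $Q$ over the field of rational functions is a proper nonzero subspace. It is invariant under $G$ because $G^*QG\preceq Q$. By Gauss's lemma, $\det(sI-A-tA_d)$ is then reducible in $\mathbb C[s,t]$. Reducibility is an algebraic condition on the plant. It fails for $A=-\diag\{1,\dots,n\}$ and a cyclic shift $A_d$, by Eisenstein's criterion. So it defines a null set.

Otherwise factor $Q$ by Lemma~\ref{std}(a). The rational function $FGF^{-1}$ is analytic for $\mathrm{Re}\,s>0$ and has norm at most one on the imaginary axis, hence on the half-plane. For $\delta>0$ and $0<\gamma<1$, the scaling $F(\delta+\ii\omega)^*F(\delta+\ii\omega)$ therefore gives $(\mathrm S_{p-1})$ for the plant $(A-\delta I,\gamma A_d)$. Thus $(A,A_d)$ lies in the closure of the set defined by $(\mathrm S_{p-1})$, but not in that set. The set is semialgebraic, so such points form a null set~\cite{bcr}. A countable union over $p$ completes the proof.
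\end{proof}

\begin{lemma}\label{finite}
If $(\bar{\mathrm S}_{p-1})$ fails, there are $\eta>0$ and a finite set $\Omega\subset\mathbb R$, with $1\in\Omega$ and $|\Omega|\ge2p$, having the following property. For every $Q\in\cP_{2p-1}$ there is $\omega\in\Omega$ at which $Q$ or $H^*QH-Q$ has an eigenvalue at most $-\eta\max_\Omega\|Q\|$.
\end{lemma}
\begin{proof}
A member of $\cP_{2p-1}$ that is positive semidefinite on $\mathbb R$ lies in $\cP_{2p-2}$. So every $Q$ on the unit sphere of $\cP_{2p-1}$ strictly violates one of the two inequalities at some $\omega$, and so do its neighbours. Take a finite subcover of the sphere, enlarge the resulting set of frequencies as required, and use homogeneity.
\end{proof}

\begin{lemma}\label{bern}
Let $m\ge1$, and let $R$ be a matrix trigonometric polynomial of degree at most $m$. Suppose that $\|R(\theta_j)\|\le1+m^2\theta_j^2$ at the points $\theta_j=\pi j/(2m)$, $-2m<j\le2m$. Then $\|R^{(2p)}(\theta)\|\le Cm^{2p}$ for $|\theta|\le1/m$.
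\end{lemma}
\begin{proof}
Fix a smooth $\chi$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. Let $\mathcal K(\theta)=\sum_l\chi(l/m)e^{\ii l\theta}$, a kernel of de la Vall\'ee Poussin type. Checking each $e^{\ii k\theta}$ with $|k|\le m$ gives
\[
R(\theta)=\frac1{4m}\sum_jR(\theta_j)\mathcal K(\theta-\theta_j).
\]
The trivial estimate and four summations by parts give $|\mathcal K^{(2p)}(\theta)|\le Cm^{2p+1}(1+m|\theta|)^{-4}$ for $|\theta|\le\pi+1$. So for $|\theta|\le1/m$ the derivative is bounded by $Cm^{2p}\sum_j(1+j^2)(1+|j|)^{-4}$.
\end{proof}

\section{Main results}
\subsection{A Lower Bound on the Order of the Differences}

The proof sends wave packets once around the delay loop. Switching the delay converts a slow packet into a packet of any frequency, which limits how strongly $V$ can weight high frequencies. A band of width $m$ that obeys this limit has almost no effect on high derivatives of slow signals.

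Fix a certificate $V$. For $y:\mathbb Z\to\mathbb C^n$, let $\hat y=\col\{y(0),\dots,y(-d_u)\}$ and define the seminorm $\|y\|_V=|\hat y|_{P(d_l)}$. Put
\[
(\cH x)(\kappa)=A_d^{-1}\big[\ep^{-1}(x(\kappa+1)-x(\kappa))-Ax(\kappa)\big],
\]
so that~\eqref{sys} reads $(\cH x)(\kappa)=x(\kappa-d(\kappa))$. For finitely supported $u$, let $\cG u$ be the solution of $\cH x=u$ that vanishes in the far past. Both operators commute with shifts, and $\cG\cH x=x$ for finitely supported $x$.

\begin{lemma}\label{pass}
Let $w<d_l/8$ and $|s|\le d_l/8$. Let $y$ be supported in $[-3d_l/4,-d_l/4]$, and let $\sigma:\mathbb Z\to\mathbb C$ satisfy $|\sigma|\le1$. Then
\begin{align}
\|\cG y\|_V&\le\|y\|_V,\label{pa}\\
\|T_s\cG\big(\sigma\cdot(y-T_{-w}y)\big)\|_V&\le4\|y\|_V.\label{pb}
\end{align}
\end{lemma}
\begin{proof}
Take $\tau:\mathbb Z\to\{0,w\}$ and put $u(\kappa)=y(\kappa-\tau(\kappa))$. Outside $[-3d_l/4,-d_l/4+w]$ the signal $u$ vanishes for every $\tau$, so we may set $\tau=0$ there. Let
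\[
d(\kappa)=d_l+\tau(\kappa-d_l),\qquad x=y+T_{-d_l}\cG u .
\]
For $0\le\kappa<d_l+s$ we have
\[
(\cH x)(\kappa)=u(\kappa-d_l)=y(\kappa-d(\kappa))=x(\kappa-d(\kappa)).
\]
The last equality holds because $\cG u$ vanishes before $-3d_l/4$. So the real and imaginary parts of $x$ solve~\eqref{sys} on this interval.

The initial state is $\hat y$. Since $s-w>-d_l/4$, the signal $y$ has left the state by time $d_l+s$, and the state is then $\widehat{T_s\cG u}$. Also $d(0)=d(d_l+s)=d_l$. Hence
\begin{equation}\label{one}
\|T_s\cG u\|_V\le\|y\|_V .
\end{equation}
Taking $\tau\equiv0$ and $s=0$ gives~\eqref{pa}. By convexity, \eqref{one} also holds for $u=T_{-w}y+\sigma\cdot(y-T_{-w}y)$ whenever $0\le\sigma\le1$. A general $\sigma$ equals $\sigma_1-\sigma_2+\ii(\sigma_3-\sigma_4)$ with $0\le\sigma_j\le1$. In this combination the terms $T_{-w}y$ cancel, which gives~\eqref{pb}.
\end{proof}

\begin{theorem}\label{th1}
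Let $A$ be Hurwitz, let $A_d$ be invertible, and suppose that $(\bar{\mathrm S}_{p-1})$ fails for some $p\ge2$. There are $c,C>0$ with the following property. Let $\ep\le c$, $1\le w\le1/\ep$, $m\ge1$, $N\ge0$, and
\begin{equation}\label{long}
d_l\ge\frac{C(N+1)m}{\ep^2w}.
\end{equation}
If
\begin{equation}\label{small}
m<p\qquad\text{or}\qquad(\ep m)^{p-1}\le c\,\ep w,
\end{equation}
then $\cL(m,N)$ contains no certificate for~\eqref{sys}--\eqref{del}.
\end{theorem}

\begin{proof}
Suppose that a certificate exists, and take $\Omega$ and $\eta$ from Lemma~\ref{finite}. A large $\Lambda\ge1$ and a small $c$ will be chosen at the end. The constants in the displayed estimates below do not depend on them. By~\eqref{small} we may assume that $\ep m\max_\Omega|\omega|\le1$, and in particular that $\ep m\le1$.

\emph{Step 1: removing the augmented part.} Let $\ell=\lceil\Lambda/(\ep^2w)\rceil$. Then $\ell\ge1/\ep\ge\max\{m,w\}$. Define the trapezoid
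\[
\phi(\kappa)=\max\{0,\min\{\kappa/\ell,\,1,\,4-\kappa/\ell\}\}
\]
and the packets $g_{\theta,v}(\kappa)=\phi(\kappa)e^{\ii\theta\kappa}v$, $v\in\mathbb C^n$. Let $\Theta$ consist of $\ep\Omega$ and the $4m$ points $\theta_j$ of Lemma~\ref{bern}. Put $J=Nn|\Theta|+1$.

Once $\Lambda$ is fixed, the constant in~\eqref{long} can be chosen so that $d_l\ge16\ell J$. Put $t_k=-\lfloor3d_l/4\rfloor+6\ell(k-1)$. For $\alpha\in\mathbb C^J$ and $g$ supported in $[0,4\ell]$, define
\[
\cE g=\sum_{k=1}^J\alpha_kT_{-t_k}g .
\]
This signal is supported in $[-3d_l/4,-d_l/4]$. Moreover, Lemma~\ref{pass} applies for all $|s|\le2\ell$.

The conditions $U(d_l)\widehat{\cE g_{\theta,v}}=0$, for all $\theta\in\Theta$ and all $v$, amount to at most $Nn|\Theta|<J$ linear equations in $\alpha$. Fix a nonzero solution. Define a Hermitian matrix $Q(\theta)$ by
\[
v^*Q(\theta)v=(\widehat{\cE g_{\theta,v}})^*\,W(d_l)\,\widehat{\cE g_{\theta,v}} .
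\]
Different copies of the packet are more than $m$ steps apart, and $W(d_l)$ has bandwidth $m$. So $Q$ is a trigonometric polynomial of degree at most $m$. By the choice of $\alpha$,
\begin{equation}\label{QV}
v^*Q(\theta)v=\|\cE g_{\theta,v}\|_V^2\qquad(\theta\in\Theta).
\end{equation}
Thus $Q\succ0$ on $\Theta$. Rescale $V$ so that
\begin{equation}\label{norm}
\max_{\omega\in\Omega}\|Q(\ep\omega)\|=1 .
\end{equation}

\emph{Step 2: producing arbitrary inputs by switching.} We claim that every $g$ supported in $[0,4\ell)$ satisfies
\begin{equation}\label{steer}
\|\cG\cE g\|_V\le\frac{32n}{\ep w}\,\|g\|_\infty .
\end{equation}
Split $g$ into $4n$ pieces, each supported in a block $[j\ell,(j+1)\ell)$ and directed along a coordinate vector $v$. Such a piece equals $T_s\tilde g$, with $\tilde g$ supported in $[2\ell,3\ell)$ and $|s|\le2\ell$.

Let $y=\cE g_{\ep,v}$. Since $1\in\Omega$, \eqref{QV} and~\eqref{norm} give $\|y\|_V\le1$. For $\kappa\in[2\ell,3\ell)$, both $\kappa$ and $\kappa-w$ lie on the plateau of $\phi$. Hence
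\[
(y-T_{-w}y)(t_k+\kappa)=\alpha_ke^{\ii\ep\kappa}(1-e^{-\ii\ep w})v ,
\]
where $|1-e^{-\ii\ep w}|\ge\ep w/2$. It follows that
\[
\cE\tilde g=\frac{2\|g\|_\infty}{\ep w}\;\sigma\cdot(y-T_{-w}y)
\]
for some $\sigma$ with $|\sigma|\le1$. By~\eqref{pb}, each piece contributes at most $8\|g\|_\infty/(\ep w)$. This proves~\eqref{steer}.

\emph{Step 3: two inequalities for $Q$.} Direct computation gives $\cH g_{\theta,v}=g_{\theta,H_\ep(\theta)v}+r$, where
\[
r(\kappa)=\ep^{-1}\big(\phi(\kappa+1)-\phi(\kappa)\big)e^{\ii\theta(\kappa+1)}A_d^{-1}v .
\]
Both terms are supported in $[0,4\ell)$, and $\|r\|_\infty\le C\ep w|v|/\Lambda$. Therefore
\begin{equation}\label{split}
\cE g_{\theta,v}=\cG\cE g_{\theta,H_\ep(\theta)v}+\cG\cE r .
\end{equation}
Apply~\eqref{steer} to both terms. With~\eqref{QV}, $\|H_\ep(\theta)\|\le C(1+|\theta|/\ep)$ and $\ep m\le1$, this gives
\begin{equation}\label{grow}
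\|Q(\theta_j)\|\le C\,\frac{1+\theta_j^2/\ep^2}{(\ep w)^2}
\le C\,\frac{1+m^2\theta_j^2}{(\ep m)^2(\ep w)^2}.
\end{equation}
Next apply~\eqref{pa} to the first term of~\eqref{split} and~\eqref{steer} to the second. For $\theta\in\Theta$ we get
\[
|v|_{Q(\theta)}\le|H_\ep(\theta)v|_{Q(\theta)}+C|v|/\Lambda .
\]
Square this, and use~\eqref{norm} and $H_\ep(\ep\omega)=H(\ii\omega)+O(\ep)$. For $\omega\in\Omega$ we obtain
\begin{equation}\label{contr}
0\preceq Q(\ep\omega)\preceq H(\ii\omega)^*Q(\ep\omega)H(\ii\omega)+C(\Lambda^{-1}+\ep)I .
\end{equation}

\emph{Step 4: reducing the degree.} We find $\tilde Q\in\cP_{2p-1}$ with
\begin{equation}\label{approx}
\max_{\omega\in\Omega}\|Q(\ep\omega)-\tilde Q(\omega)\|\le Cc .
\end{equation}
Suppose first that $(\ep m)^{p-1}\le c\,\ep w$. By~\eqref{grow} and Lemma~\ref{bern}, for $|\omega|\le1/(\ep m)$,
\[
\Big\|\frac{d^{2p}}{d\omega^{2p}}Q(\ep\omega)\Big\|\le C\,\frac{(\ep m)^{2p-2}}{(\ep w)^2}\le Cc^2 .
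\]
So the Taylor polynomial at zero satisfies~\eqref{approx}.

Suppose instead that $m<p$. Then, exactly,
\[
Q(\ep\omega)=\cos^{2m}(\ep\omega/2)\,\tilde Q\big(\tfrac2\ep\tan\tfrac{\ep\omega}2\big)
\]
for some $\tilde Q\in\cP_{2m}$. For $\omega\in\Omega$, the arguments of $\tilde Q$ lie within $O(\ep^2)$ of more than $2m$ fixed distinct points. By~\eqref{norm} and interpolation, the coefficients of $\tilde Q$ are bounded by $C$. Hence~\eqref{approx} holds again.

By~\eqref{norm}, \eqref{contr} and~\eqref{approx}, $\max_\Omega\|\tilde Q\|\ge1-Cc$, and all eigenvalues of $\tilde Q$ and $H^*\tilde QH-\tilde Q$ on $\Omega$ are at least $-C(c+\Lambda^{-1})$. For large $\Lambda$ and small $c$, this contradicts Lemma~\ref{finite}.
\end{proof}

\begin{remark}
The proof also works with a delay that takes only the values $d_l$ and $d_l+\mu$, where $1\le\mu\le w$. One replaces $w$ by $\mu$ in $\tau$, in $\ell$, and in Steps 2--4. So if the variation is restricted by $|\Delta d(\kappa)|\le\mu$, Theorem~\ref{th1} holds with $\mu$ in place of $w$ in~\eqref{long} and~\eqref{small}.
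\end{remark}

\subsection{A Matching Stability Criterion}

The next lemma turns a scaled small-gain test of the type in~\cite{kao} into a functional of prescribed order.

\begin{lemma}\label{suff}
Let $I+\ep A$ be Schur, $w\ge0$ and $m\ge1$. Let $Q(\theta)\succ0$ be a trigonometric polynomial of degree at most $m$ with real matrix coefficients. Let $S\succ0$ be real, and let $\gamma,\beta>0$ satisfy $\gamma+\beta<1$. Suppose that, for all $\theta$,
\begin{align}
G_\ep^*QG_\ep&\preceq\gamma^2Q,\label{c1}\\
G_\ep^*QG_\ep&\preceq\beta^2S,\qquad w^2|e^{\ii\theta}-1|^2S\preceq Q.\label{c2}
\end{align}
Then $\cL(m,(3m+1)n)$ contains a certificate for every $d_l\ge1$.
\end{lemma}
\begin{proof}
Factor $Q$ by Lemma~\ref{std}(b), and write $(Fx)(\kappa)=\sum_lF_lx(\kappa-l)$. Put $y(\kappa)=x(\kappa-d_l)$ and $e(\kappa)=x(\kappa-d(\kappa))-y(\kappa)$. The vector
\[
\xi(\kappa)=\col\{x(\kappa),\dots,x(\kappa-m),y(\kappa-1),\dots,y(\kappa-m)\}
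\]
obeys a linear system with inputs $(y,e)$ and a Schur state matrix. With $\vartheta=\beta/(\gamma+\beta)$, let
\begin{align*}
\psi={}&|(Fx)(\kappa)|^2-|(Fy)(\kappa)|^2\\
&+\vartheta\big(w^2|y(\kappa)-y(\kappa-1)|_S^2-|e(\kappa)|_S^2\big).
\end{align*}
At frequency $\theta$ we have $x=G_\ep(y+e)$, so $|x|_Q\le\gamma|y|_Q+\beta|e|_S$. The Cauchy--Schwarz inequality and~\eqref{c2} then give
\[
\psi\le\big((\gamma+\beta)^2-1\big)\big((1-\vartheta)|y|_Q^2+\vartheta|e|_S^2\big).
\]
Lemma~\ref{std}(c) yields $X$ and $\delta>0$ with $\Delta X(\xi)+\psi\le-\delta|x(\kappa)|^2$. Put $D=d_l+\max\{m,w\}$ and
\begin{align*}
V={}&X(\xi(\kappa))+\sum_{i=\kappa-d_l}^{\kappa-1}|(Fx)(i)|^2\\
&+\vartheta w\sum_{j=1}^w\sum_{i=\kappa-d_l-j}^{\kappa-d_l-2}|\zeta(i)|_S^2\\
&+\frac{\delta}{2D}\sum_{j=1}^D(D+1-j)|x(\kappa-j)|^2 .
\end{align*}
Since $|e(\kappa)|_S^2\le w\sum_{j=1}^w|\zeta(\kappa-d_l-j)|_S^2$, the forward difference of the two middle terms is at most $\psi$. Hence
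\[
\Delta V\le-\frac\delta{2D}\sum_{j=0}^D|x(\kappa-j)|^2 .
\]
By~\eqref{c1} and the maximum principle, $FG_\ep F^{-1}$ has norm at most $\gamma<1$ on and outside the unit circle. So the system with the constant delay $d_l$ is asymptotically stable. Summing $\Delta V$ along its solutions shows that $V$ is positive definite.

The matrix of $V$ is a band of width $m$ plus a matrix of rank at most $(2m+1)n$. If $D>d_u$, minimize $V$ over the $D-d_u\le m$ oldest samples. They do not affect the evolution of $z$, so the minimum still decreases strictly. Its matrix is a Schur complement, which adds at most $mn$ to the rank.
\end{proof}

\begin{theorem}\label{th2}
Let $A$ be Hurwitz, let $A_d$ be invertible, and suppose that $(\mathrm S_p)$ holds for some $p\ge1$. There are $c,C>0$ with the following property. If $w\ge1$ and $\ep w\le c$, then $\cL(m,(3m+1)n)$ contains a certificate for every $d_l\ge1$, where $m=1$ if $p=1$, and
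\[
m\le C\,\ep^{-1}(\ep w)^{1/(p-1)}\qquad\text{if }p\ge2 .
\]
\end{theorem}
\begin{proof}
Let $Q_0$ satisfy $(\mathrm S_p)$. By averaging, we may assume that $Q_0(-\omega)=\overline{Q_0(\omega)}$. Adding a small multiple of $(1+\omega^2)^pI$ preserves $(\mathrm S_p)$, because $\|G(\ii\omega)\|<1$ outside a compact set. We may therefore assume that
\[
c_0(1+\omega^2)^pI\preceq Q_0(\omega)\preceq C_0(1+\omega^2)^pI .
\]
Since $G(\infty)=0$, compactness gives $G^*Q_0G\preceq\gamma_0^2Q_0$ on $\mathbb R$ for some $\gamma_0<1$. Put $\gamma=(1+\gamma_0)/2$ and
\[
\lambda(\theta)=(2/\ep)\sin(\theta/2),\qquad|\theta|\le\pi .
\]
For small $\ep$, the matrix $I+\ep A$ is Schur and $\|G_\ep(\theta)\|\le C/(1+|\lambda|)$.

We first note that there are $\lambda_0,\delta_0>0$ such that, for small $\ep$, \eqref{c1} holds for every $Q\succ0$ with two properties:
\begin{enumerate}
\item[(a)] the condition number of $Q(\theta)$ is at most $C_0/c_0$;
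\item[(b)] $\|Q(\theta)-Q_0(\theta/\ep)\|\le\delta_0$ whenever $|\lambda|\le\lambda_0$.
\end{enumerate}
Indeed, for $|\lambda|\ge\lambda_0$ with $\lambda_0$ large, \eqref{c1} follows from (a) and the bound on $G_\ep$. For $|\lambda|\le\lambda_0$, it follows from (b) and the uniform convergence $G_\ep(\theta)-G(\ii\theta/\ep)\to0$.

If $p=1$, take
\[
Q(\theta)=\tfrac{1+\cos(\theta/2)}2\,Q_0(\lambda)+\tfrac{1-\cos(\theta/2)}2\,Q_0(-\lambda).
\]
This replaces $\omega$ by $\ep^{-1}\sin\theta$ and $\omega^2$ by $\lambda^2$, so $Q$ has degree one. It satisfies (a) and, for small $\ep$, (b). Condition~\eqref{c2} holds with $S=c_0(\ep w)^{-2}I$ and $\beta=C\ep w$, and $\beta<1-\gamma$ when $\ep w$ is small.

If $p\ge2$, differences over $L$ steps replace the derivatives. Take
\[
Q(\theta)=Q_0(\nu(\theta))+\delta\lambda^2I,\qquad\nu(\theta)=\frac{\sin L\theta}{\ep L},
\]
with $\delta=\delta_0/(2\lambda_0^2)$. This polynomial has degree at most $2pL$. It satisfies (a), and it satisfies (b) when $\ep L$ is small. Since $|\nu|\le\min\{\pi|\lambda|/2,\,1/(\ep L)\}$, for $\ep L\le1$ we have
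\[
\|G_\ep^*QG_\ep\|\le C\,\frac{(1+\nu^2)^p+\lambda^2}{1+\lambda^2}\le\frac{C}{(\ep L)^{2p-2}} .
\]
So~\eqref{c2} holds with $S=\delta(\ep w)^{-2}I$ and $\beta=C\ep w/(\ep L)^{p-1}$. Choose
\[
L=\lceil C_1\ep^{-1}(\ep w)^{1/(p-1)}\rceil,
\]
with $C_1$ so large that $\beta<1-\gamma$. Because $\ep^{-1}(\ep w)^{1/(p-1)}\ge w\ge1$, we have $\ep L\le(C_1+1)(\ep w)^{1/(p-1)}$. This is as small as required when $c$ is small. Lemma~\ref{suff} completes both cases.
\end{proof}

Since $(\mathrm S_0)$ implies $(\mathrm S_1)$, the two theorems and Lemma~\ref{generic} give the following law.

\begin{corollary}\label{cor}
Let the plant have index $p$, let $w\ge1$, and let $\ep w\le c$. If $p\le1$, then $m^\star(\ep,w)=1$. If $p\ge2$, then
\[
c\,\ep^{-1}(\ep w)^{\frac1{p-1}}\le m^\star(\ep,w)\le C\,\ep^{-1}(\ep w)^{\frac1{p-1}} .
\]
In particular, for almost every strongly delay-independent stable plant and $\ep w\le c$, either $m^\star=1$ or $m^\star\ge cw$.
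\end{corollary}

\begin{remark}\label{phys}
The obstruction already occurs at fixed physical delays. Fix a plant of index $p\ge2$, a class $\cL(m,N)$, a small $h>0$, and $h_l\ge2C(N+1)m/h$, with $C$ from~\eqref{long}. Let $w=\lfloor h/\ep\rfloor$ and $d_l=\lceil h_l/\ep\rceil$. For all small $\ep$, the system is asymptotically stable by Theorem~\ref{th2}, while $\cL(m,N)$ contains no certificate by Theorem~\ref{th1}. This applies to the functional of~\cite{src} for every choice of its matrices.
\end{remark}

\begin{remark}\label{const}
The growth of $m^\star$ is caused by the variation of the delay. For $w=0$ and $p\ge1$, take $Q(\theta)=\cos^{2p}(\theta/2)\,Q_0(\tfrac2\ep\tan\tfrac\theta2)$. It has degree $p$ and satisfies (a) and (b) for small $\ep$. Condition~\eqref{c2} holds with $S$ large, so order $p$ suffices. Table~\ref{tab} compares the three regimes.
\end{remark}

\begin{table}[ht!]
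\centering
\caption{The least order $m^\star$ as $\ep\to0$, for a plant of index $p$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Index & $w=0$ & $w=1$ & $w=\lfloor h/\ep\rfloor$, $h$ small\\
\midrule
$p\le1$ & $1$ & $1$ & $1$\\
$p=2$ & $\le2$ & $O(1)$ & $\Theta(\ep^{-1})$\\
$p\ge3$ & $\le p$ & $\Theta(\ep^{-(p-2)/(p-1)})$ & $\Theta(\ep^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical examples}

The first two examples show that the cases of Corollary~\ref{cor} with $p\ge2$ occur. The third concerns the first benchmark of~\cite{src}.

\begin{example}[every index $p\ge2$]\label{ex1}
Let $r=p+1$ and $0<a\le1$. Consider the ring of complex resonators
\[
\dot x_{j+1}(t)=(\ii j-a)x_{j+1}(t)+b\,x_j(t-\tau),\quad j=0,\dots,p,
\]
with $x_r=x_0$, regarded as a real plant with $n=2p+2$. We show that it has index $p$ whenever
\begin{equation}\label{ring}
2r\,a^{1/p}\le b<(a/2)^{1/(p+1)} .
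\end{equation}
The complexification of the real plant is the direct sum of the ring and its conjugate, and the conjugate obeys the same conditions with the frequency reversed. A positive semidefinite scaling whose two diagonal blocks vanish is zero. It therefore suffices to treat the ring.

Put $h_j(\omega)=a^2+(\omega-j)^2$. The matrix $G$ sends channel $j$ to channel $j+1$ with squared gain $b^2/h_j$. The second nearest integer to $\omega$ is at distance at least $1/2$, and all further ones are at distance at least one. Hence $\prod_jh_j\ge a^2/4$. Choose $\gamma<1$ with $b^r\le\gamma^ra/2$, and let
\[
Q=\diag\{q_0,\dots,q_p\},\qquad q_j=\prod_{k<j}\gamma^2h_k/b^2 .
\]
Then $G^*QG\preceq\gamma^2Q$, which proves $(\mathrm S_p)$.

Now let $Q\in\cP_{2p-2}$ satisfy $0\preceq Q$ and $G^*QG\preceq Q$. Write its diagonal entries as $|f_j(\omega)|^2$, with $\deg f_j\le p-1$. They satisfy $b^2|f_{j+1}|^2\le h_j|f_j|^2$ cyclically. At $\omega=k\in\{0,\dots,p\}$ we have $h_k=a^2$ and $h_j\le r^2$ for all $j$. Going around the ring from channel $k$, and using $b\le1$, gives
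\[
|f_j(k)|\le a\,r^{p-1}b^{-p}\,|f_k(k)|\qquad(j\ne k).
\]
The $p$th difference of $f_j$ vanishes, so $|f_j(j)|\le2^p\max_{k\ne j}|f_j(k)|$. By~\eqref{ring}, the number $M=\max_k|f_k(k)|$ then satisfies $M\le M/r$. Thus $M=0$, every $f_j$ has $p+1$ zeros, and $Q=0$. So $(\bar{\mathrm S}_{p-1})$ fails.

One admissible choice is $p=2$, $a=10^{-6}$, $b=0.006$. The ratio of the two ends of~\eqref{ring} tends to infinity as $a\to0$. The obstruction therefore persists for plants with an arbitrarily large delay-independent gain margin.
\end{example}

\begin{example}[order two is exactly right]\label{ex2}
Fix $w\ge1$. Take the ring with $p=2$, $a=10^{-10}w^{-6}$ and $b=6\sqrt a$, which satisfies~\eqref{ring}. We show that $m^\star(\ep,w)=2$ for all small $\ep$. Theorem~\ref{th1} excludes $m=1$, so it remains to apply Lemma~\ref{suff} with $m=2$.

Let $\gamma=1/(4w)$ and $h_j(\theta)=|(e^{\ii\theta}-1)/\ep+a-\ii j|^2$. As $\ep\to0$, the ratio $h_j/(a^2+(\lambda-j)^2)$ tends to one uniformly in $\theta$. Take the scaling of degree two
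\[
Q=\diag\{1+\lambda^2,\ \gamma^2h_0/b^2,\ \gamma^4h_0h_1/b^4\},
\]
together with $Q(-\theta)$ on the conjugate ring. Then
\[
G_\ep^*QG_\ep=\diag\{\gamma^2,\ \gamma^4h_0/b^2,\ b^2(1+\lambda^2)/h_2\}.
\]
The first two entries satisfy~\eqref{c1}. The third requires $(b/\gamma)^6\le h_0h_1h_2/(1+\lambda^2)$. The left side is below $0.02a^2$. Treating $|\lambda|\le3$ and $|\lambda|\ge3$ separately shows that the right side is at least $(1-o(1))a^2/40$.

Let $S$ be diagonal with $S_{jj}=(\ep w)^{-2}\inf_\theta Q_{jj}/\lambda^2$, so that the second inequality in~\eqref{c2} holds. The entries of $S$ grow at least like $\ep^{-2}$, whereas the first and third entries of $G_\ep^*QG_\ep$ stay bounded. For the second entry, $h_0\le(4+o(1))\ep^{-2}$ and $h_0/\lambda^2\ge1-o(1)$. Its ratio to the corresponding entry of $S$ is thus at most $4\gamma^2w^2+o(1)=1/4+o(1)$. So~\eqref{c2} holds with $\beta=0.6$, and $\gamma+\beta<1$.

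Second differences can therefore be necessary and sufficient for a fixed $w$. By Corollary~\ref{cor}, they cease to suffice for the same plant when $w$ becomes large and $\ep w$ stays small.
\end{example}

\begin{example}[a destabilizing delay]\label{ex3}
Consider $x(\kappa+1)=Bx(\kappa)+B_dx(\kappa-d(\kappa))$ with
\[
B=\begin{bmatrix}1&0.01\\-0.1&0.99\end{bmatrix},\quad
B_d=\begin{bmatrix}0.003&0.001\\0.010&0.005\end{bmatrix}.
\]
Table~I of~\cite{src} reports stability for all delays in $[35,249]$, in $[45,282]$, and in $[50,290]$. The delay
\[
d(\kappa)=150+(\kappa\bmod100)
\]
lies in all three intervals. We show that it destabilizes the system. Put
\[
E=B^{50},\qquad K=(I-B)^{-1}B_d=\begin{bmatrix}0.13&0.06\\-0.3&-0.1\end{bmatrix},
\]
and let $\xi_j=x(100j)$ and $\eta_j=x(100j+50)$. For $100j\le\kappa<100(j+1)$ the delayed state equals $\eta_{j-2}$. Hence
\begin{align*}
\eta_j&=E(\xi_j-K\eta_{j-2})+K\eta_{j-2},\\
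\xi_{j+1}&=E^2(\xi_j-K\eta_{j-2})+K\eta_{j-2}.
\end{align*}
For $t\le-1$, this recursion has a nonzero solution proportional to $t^j$ if
\[
f(t)=\det\big(I-t^{-2}[I+(1-t)E(tI-E^2)^{-1}]K\big)=0 .
\]
Since $B$ is Schur, $f$ is continuous on $(-\infty,-1]$, and $f(-\infty)=1$.

Write $B=0.995I+\sqrt{0.000975}\,\mathcal J$, where $\mathcal J^2=-I$. Then, to the digits shown,
\begin{align*}
E&=0.00177I+0.79770\mathcal J,\\
M:=I-2E(I+E^2)^{-1}&=0.9563I-4.3865\mathcal J .
\end{align*}
Using $\mathrm{tr}\,K=0.03$, $\mathrm{tr}(\mathcal JK)=-0.25140$ and $\det K=0.005$, we find
\begin{align*}
f(-1)&=1-\mathrm{tr}(MK)+\det(MK)\\
&=1-1.1315+0.1008<-0.03 .
\end{align*}
So $f$ has a root $t<-1$, and the system has an exponentially growing solution.

Two steps in the proof of \cite[Theorem~1]{src} may explain the discrepancy. It replaces $x(\kappa+1-d(\kappa+1))$ by $x(\kappa+1-d(\kappa))$. It also treats $\Xi$ as affine in the delay, although $\Gamma_1$ and $\Upsilon_1$ are quadratic in it. None of our results uses that theorem.
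\end{example}

\section{Conclusion}
This letter determined, up to constants, the order of state differences needed to certify long time-varying delays in finely sampled systems with small $\ep w$. For almost every strongly delay-independent stable plant, the order is either one or $\Theta(\ep^{-1}(\ep w)^{1/(p-1)})$. In this regime, second differences can make new plants certifiable when the delay varies by a bounded number of steps. For a given plant, no fixed order does so once $w$ is large. Short delays, singular delay matrices, and kernels outside $\cL(m,N)$, such as exponential ones, are not covered.

\end{document}
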